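\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[top=25mm,bottom=20mm,left=25mm,right=20mm]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\bb}{\boldsymbol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def \d {\mathrm{d}}
\def \e {\mathrm{e}}
\def \i {\mathrm{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{\bf A linear system based quantum algorithm for regularized Wasserstein proximal operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin, Liu and Yu proposed a quantum algorithm for the regularized Wasserstein proximal operator that nests two Schr\"odingerized heat solvers, a Hadamard division and a Hadamard product. We replace these four subroutines by one $2\times2$ block triangular linear system, whose condition number is bounded by a row-sum estimate. This gives a short proof of their general complexity theorem, for the same oracles and discretization and for all parameter values, with no queries to the Laplacian. Their specialization to bounded potentials also asserts a dimension-free number of state preparations. That assertion is false, and we give a smooth counterexample. We prove a corrected bound with an explicit factor $\vartheta^d$, where $d$ is the dimension, and show that the base $\vartheta$ cannot be lowered.
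\end{abstract}

\section{Introduction}

The Wasserstein proximal operator (WPO) lowers the energy of a probability density at the price of a transport cost. It is the basic step of the JKO scheme \cite{JKO}. Li, Liu and Osher \cite{LLO} added viscosity to its Benamou--Brenier formulation \cite{BB} and reduced the regularized operator to two heat equations, linked by a pointwise division and followed by a pointwise product.

Jin, Liu and Yu \cite{JLY} turned each of these four operations into a quantum subroutine. They use Schr\"odingerization \cite{Schr} for the heat equations, diagonal block-encodings of amplitudes \cite{GMF,RR} for the pointwise operations, an optimal linear system solver \cite{Costa} for the division, and amplitude amplification between the stages. Their main result has a general form \cite[Theorem~3.3]{JLY} and a specialization to bounded potentials \cite[Theorem~3.4]{JLY}. We know of no other treatment of either.

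Of these tools we keep only the linear system solver, and we call it once. The proof has three steps.
\begin{itemize}
\item A value of the heat flow is an inner product of the initial datum with a translate of the heat kernel. One query to the initial datum therefore block-encodes either of the two matrices we need (Lemma~\ref{lem:block}).
\item A row-sum estimate controls the normalization of these block-encodings (Lemma~\ref{lem:heat}).
\item The two matrices form a triangular system, and the terminal density carries at least half of the squared norm of its solution (Theorem~\ref{thm:main}).
\end{itemize}
This proves \cite[Theorem~3.3]{JLY} in full. Grids too coarse to resolve the heat kernel need one additional one-dimensional computation, given in the appendix.

For potentials with $0\le V\le V^*$, \cite[Theorem~3.4]{JLY} asserts that, after a rescaling,
\begin{equation}\label{claim}
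\mathcal O\Big(C_*dN_xT\log^2\frac1\varepsilon\Big)\ \text{Laplacian queries}
\quad\text{and}\quad
\mathcal O\Big(C_*\log\frac1\varepsilon\Big)\ \text{state preparations}
\end{equation}
suffice. Here $C_*=\e^{3V^*/2}\|\rho_0\|_{L^2}$, $\rho_0$ is the initial density, $T$ is the time horizon and $N_x$ is the number of grid points per direction. Our algorithm meets the first count, since it makes no Laplacian queries. \emph{We do not prove the second count, because it is false.} Theorem~\ref{thm:bounded} gives a corrected bound, and Theorem~\ref{thm:lower} shows that its exponential growth in $d$ is unavoidable.

Several of our devices are borrowed. Writing successive operations as one triangular system is standard for differential equations \cite{Berry}, and reweighting the wanted block is in the spirit of the block preconditioning of Low and Su \cite{LowSu}. Lemma~\ref{lem:block} is an instance of the Gram matrix block-encoding of \cite{GSLW}, built with the modular adder used for convolutions in \cite{ZW,Yang}. Direct circuits for the periodic heat semigroup appear in \cite{Lubasch}. The lower bound uses the hybrid argument \cite{BBBV}; related arguments for differential equations are in \cite{ALWZ}. Our contributions are the choice of the system, the estimate of Lemma~\ref{lem:heat} and the counterexample.

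Section~\ref{sec:problem} fixes the problem and the oracles. Section~\ref{sec:quantum} contains the algorithm and its analysis, Section~\ref{sec:lower} the counterexample, and Section~\ref{sec:conclusion} some closing comments.

\section{Problem description and algorithm overview}\label{sec:problem}

\subsection{The regularized WPO and its heat equation form}

We work on the periodic box $[0,L]^d$. Given a potential $V$, a probability density $\rho_0$ and $\beta,T>0$, the regularized WPO of $\rho_0$ is the terminal density $\rho(T)$ of the system
\[
\partial_t\rho+\nabla\cdot(\rho\nabla\Phi)=\beta\Delta\rho,\qquad
\partial_t\Phi+\tfrac12|\nabla\Phi|^2=-\beta\Delta\Phi,\qquad
\rho(0)=\rho_0,\quad \Phi(T)=-V.
\]
The Cole--Hopf variables $\eta(t)=\e^{\Phi(T-t)/(2\beta)}$ and $\psi=\rho\,\e^{-\Phi/(2\beta)}$ both solve the heat equation with diffusivity $\beta$ \cite{LLO}. With $H=\e^{\beta T\Delta}$, this gives
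\begin{equation}\label{continuous}
\rho(T)=\eta_0\,H\Big(\frac{\rho_0}{H\eta_0}\Big),\qquad \eta_0=\e^{-V/(2\beta)}.
\end{equation}

\subsection{The discretization and the oracles}

We use the Fourier spectral scheme of \cite{JLY}. The grid has $N_x=2M_x$ points per direction, where $N_x$ is a power of two, and $N=N_x^d$ points in all. The operator $H$ becomes $P=P_1^{\otimes d}$, where
\begin{equation}\label{P1}
(P_1)_{jl}=\frac1{N_x}\sum_{k=-M_x}^{M_x-1}\e^{-uk^2/M_x^2}\,\e^{2\pi\i k(j-l)/N_x},
\qquad u=\beta T\Big(\frac{\pi N_x}{L}\Big)^2 .
\end{equation}
The matrix $P$ is real, symmetric and translation invariant. Its rows sum to $1$ and its eigenvalues lie in $(0,1]$. All its columns have the same Euclidean norm,
\[
\alpha=\sqrt{\tr P^2/N}\le1 .
\]

Let $\bb\eta_0$ and $\bb\rho_0$ be the vectors of grid values, and let $\odot$ and $\oslash$ denote the entrywise product and quotient. The discrete form of \eqref{continuous} is
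\begin{equation}\label{discrete}
\bb\eta(T)=P\bb\eta_0,\qquad \bb\psi_0=\bb\rho_0\oslash\bb\eta(T),\qquad
\bb\psi(T)=P\bb\psi_0,\qquad \bb\rho(T)=\bb\eta_0\odot\bb\psi(T).
\end{equation}
As in \cite{JLY}, the entries of $\bb\eta(T)$ are assumed nonzero, and the error of the spatial discretization is not counted in the precision $\varepsilon$.

Write $\ket{\bb v}=\bb v/\|\bb v\|$. The data are accessed through unitaries with $U_{\rho_0}\ket0=\ket{\bb\rho_0}$ and $U_{\eta_0}\ket0=\ket{\bb\eta_0}$. Calls to inverses and controlled versions also count as queries. The model of \cite{JLY} further provides a block-encoding $U_A$ of the discrete Laplacian, which we shall not need. For $0<\varepsilon<1/2$, an algorithm \emph{prepares an $\varepsilon$-approximation} of a state if it raises a success flag with probability $\Omega(1)$ and, given success, its output is within trace distance $\varepsilon$ of that state.

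\subsection{The linear system form}

Put
\[
D_0=\diag(\bb\eta_0),\qquad D_T=\diag(\bb\eta(T)),\qquad B=D_0P .
\]
For any $R>0$, the equations \eqref{discrete} say that
\begin{equation}\label{system}
M\begin{bmatrix}\bb\psi_0\\ R\,\bb\rho(T)\end{bmatrix}
=\begin{bmatrix}\bb\rho_0\\ 0\end{bmatrix},
\qquad
M=\begin{bmatrix}D_T&0\\ -B&R^{-1}I\end{bmatrix}.
\end{equation}
The algorithm solves \eqref{system} and measures the qubit that labels the two blocks.

\section{Quantum algorithm for regularized Wasserstein proximal operators via one linear system}\label{sec:quantum}

\subsection{Block-encodings for the Hadamard product and division}

\begin{definition}
A unitary $U$ is a block-encoding of a matrix $X$ with normalization $a>0$ if $(\bra0\otimes I)U(\ket0\otimes I)=X/a$, where $\ket0$ is the zero state of an ancilla register.
\end{definition}

We use the same linear system solver as \cite{JLY}. It is due to Costa et al.\ \cite{Costa}. For the formulation with an upper bound $K$, see also \cite{Dalzell,LowSu}.

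\begin{lemma}[Quantum linear system solver]\label{lem:qlsa}
Suppose we are given a block-encoding of an invertible matrix $X$ with normalization $a$, a unitary preparing $\ket{\bb b}$, and a number $K\ge a\|X^{-1}\|$. Then an $\varepsilon$-approximation of $\ket{X^{-1}\bb b}$ can be prepared with $\mathcal O(K\log(1/\varepsilon))$ queries to each of the two unitaries.
\end{lemma}

\begin{lemma}\label{lem:block}
Each of $D_T$ and $B$ has a block-encoding with normalization $\alpha\|\bb\eta_0\|$ that uses one query to $U_{\eta_0}$ and $\mathcal O(dN_x)$ one- and two-qubit gates.
\end{lemma}

\begin{proof}
Let $W$ prepare $P\ket0/\alpha$ in a first register, and then add the second register to the first, modulo $N_x$ in each coordinate. By translation invariance,
\[
W\ket0\ket j=\alpha^{-1}(P\ket j)\otimes\ket j .
\]
The state $P\ket0/\alpha$ is a product of $d$ known states of dimension $N_x$, so $W$ takes $\mathcal O(dN_x)$ gates \cite{SBM}. Pairing the first register with $\bra0U_{\eta_0}^\dag=\bb\eta_0^\top/\|\bb\eta_0\|$, without and with a swap of the registers, gives
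\[
(\bra0U_{\eta_0}^\dag\otimes I)\,W\ket0\ket j=\frac{D_T\ket j}{\alpha\|\bb\eta_0\|},
\qquad
(\bra0U_{\eta_0}^\dag\otimes I)\,\mathrm{SWAP}\,W\ket0\ket j=\frac{PD_0\ket j}{\alpha\|\bb\eta_0\|}.
\]
The first circuit block-encodes $D_T$. The adjoint of the second block-encodes $D_0P=B$.
\end{proof}

\subsection{An estimate for the heat equation}

Below, $\preceq$ is the positive semidefinite order, and a matrix is called nonnegative if all its entries are.

\begin{lemma}\label{lem:heat}
We have $\alpha\|B\|\le \e\,\|\bb\eta(T)\|_\infty$.
\end{lemma}

\begin{proof}
The spectral scheme may have negative entries, so we first smooth it. We claim that there is a symmetric, translation invariant, nonnegative matrix $G$, with row sums $g$, such that
\begin{equation}\label{G}
S:=GP\ \text{is nonnegative},\qquad P^2\preceq S,\qquad g^2\tr P^2\le\e^2\tr S .
\end{equation}
If $P$ is nonnegative, $G=I$ will do. In general, extending the sum \eqref{P1} to all $k\in\mathbb Z$ gives a positive multiple of the periodic heat kernel, which is positive. Hence $(P_1)_{jl}\ge-\delta/N_x$, where
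\begin{equation}\label{delta}
\delta=\sum_{|k|\ge M_x}\e^{-uk^2/M_x^2}.
\end{equation}
If $d\delta\le1$, take $G=(I+\delta J)^{\otimes d}$, where all entries of $J$ equal $1/N_x$. Then $S=(P_1+\delta J)^{\otimes d}$ is nonnegative, $P^2\preceq P\preceq S$ by comparing Fourier eigenvalues, and $g=(1+\delta)^d\le\e$. This gives \eqref{G}. Appendix~\ref{app} constructs $G$ when $d\delta>1$.

Now put $\mu=g\|\bb\eta(T)\|_\infty$. Since $S$ and $\bb\eta_0$ are nonnegative and $S\bb\eta_0=G\bb\eta(T)$,
\[
S_{00}\,(\bb\eta_0)_j\le(S\bb\eta_0)_j\le\mu\qquad\text{for all }j .
\]
The norm of a symmetric nonnegative matrix is at most its largest row sum, so
\[
\|B\|^2=\|D_0P^2D_0\|\le\|D_0SD_0\|\le\max_j\,(\bb\eta_0)_j(S\bb\eta_0)_j\le\mu^2/S_{00}.
\]
Multiply by $\alpha^2$ and use $\alpha^2/S_{00}=\tr P^2/\tr S\le\e^2/g^2$.
\end{proof}

\begin{remark}
The number $\delta$ bounds the truncation error of the heat kernel. Comparison with a geometric series gives $\delta\le2N_x\e^{-u}$ for $u\ge1$, so the appendix is not needed once $u\ge\ln(2dN_x)$. All the experiments in \cite{JLY} have $u>50$ and $\ln(2dN_x)<7$.
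\end{remark}

\subsection{The query complexity}

The bounds of \cite{JLY} are expressed through
\[
g_{\rm prod}=\frac{\|\bb\psi(T)\|\,\|\bb\eta_0\|}{\|\bb\rho(T)\|},\qquad
\kappa_{\bb\eta(T)}=\frac{\|\bb\eta(T)\|_\infty}{m},\qquad m=\min_j|(\bb\eta(T))_j| .
\]
As is customary, the algorithm is given upper bounds for the quantities that set its running time.

\begin{theorem}[Quantum algorithm for the regularized WPO]\label{thm:main}
Let $R\ge g_{\rm prod}\|\bb\psi_0\|/\|\bb\psi(T)\|$ and $\kappa\ge\kappa_{\bb\eta(T)}$. An $\varepsilon$-approximation of $\ket{\bb\rho(T)}$ can be prepared with
\[
\mathcal O\Big(R\,\kappa\log\frac1\varepsilon\Big)
\]
queries to each of $U_{\rho_0}$ and $U_{\eta_0}$, and no queries to $U_A$. The implied constant is absolute.
\end{theorem}

With equality in the two hypotheses, this is the count for $U_{\rho_0}$ in \cite[Theorem~3.3]{JLY}. The count for $U_{\eta_0}$ there is larger by the factor $\|\bb\eta_0\|/\|\bb\eta(T)\|\ge1$. Thus all three bounds of that theorem follow.

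\begin{proof}
Rescaling $\bb\eta_0$ changes neither $\bb\rho(T)$ nor the hypotheses, so let $\|\bb\eta_0\|=1$. The hypothesis on $R$ then reads
\begin{equation}\label{weight}
\|\bb\psi_0\|\le R\,\|\bb\rho(T)\| .
\end{equation}
Since $\bb\rho(T)=B\bb\psi_0$ and $B/\alpha$ is a block of a unitary, $R^{-1}\le\|B\|\le\alpha$.

\paragraph{Step 1: Block-encoding $M$.}
We have
\[
M=\ket0\bra0\otimes D_T-\ket1\bra0\otimes B+\ket1\bra1\otimes R^{-1}I .
\]
Each term has a block-encoding with normalization $\alpha$, by Lemma~\ref{lem:block} and $R^{-1}\le\alpha$. Averaging the three unitaries with a control register block-encodes $M$ with normalization $3\alpha$. This takes two queries to $U_{\eta_0}$ and $\mathcal O(dN_x)$ gates.

\paragraph{Step 2: Bounding the inverse.}
Since $1\le R\|B\|$,
\[
M^{-1}=\begin{bmatrix}D_T^{-1}&0\\ RBD_T^{-1}&RI\end{bmatrix},
\qquad
\|M^{-1}\|\le\frac{1+R\|B\|}{m}+R\le R\Big(1+\frac{2\|B\|}{m}\Big).
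\]
Lemma~\ref{lem:heat} and $\alpha\le1$ now give
\begin{equation}\label{cost}
3\alpha\|M^{-1}\|\le3\alpha R\Big(1+\frac{2\|B\|}{m}\Big)\le3R(1+2\e\kappa)\le21R\kappa .
\end{equation}

\paragraph{Step 3: Recovering $\bb\rho(T)$.}
Apply Lemma~\ref{lem:qlsa} to \eqref{system} with $K=21R\kappa$ and precision $\varepsilon/4$, and measure the block qubit. For the exact solution, \eqref{weight} shows that the outcome $1$ has probability at least $1/2$, and this outcome leaves $\ket{\bb\rho(T)}$. For the computed state it therefore has probability at least $1/4$, and conditioning on it multiplies the error by at most $4$.
\end{proof}

For bounded potentials, the first inequality in \eqref{cost} gives a count that stays bounded as the grid is refined. Set
\[
\Gamma=\e^{V^*/(2\beta)},\qquad
\vartheta=\Big(\sum_{k\in\mathbb Z}\e^{-8\pi^2k^2\beta T/L^2}\Big)^{1/2},\qquad
\chi=\frac{\sqrt N\,\|\bb\rho_0\|}{\sum_j(\bb\rho_0)_j}.
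\]
The number $\chi$ is the grid quadrature of $L^{d/2}\|\rho_0\|_{L^2}/\int\rho_0$.

\begin{theorem}[Query complexity for bounded potentials]\label{thm:bounded}
Let $0\le V\le V^*$, and let the grid be fine enough that $4d\delta\Gamma\le1$, with $\delta$ as in \eqref{delta}. An $\varepsilon$-approximation of $\ket{\bb\rho(T)}$ can be prepared with
\[
\mathcal O\Big(\vartheta^d\,\e^{V^*/\beta}\,\chi\log\frac1\varepsilon\Big)
\]
queries to each of $U_{\rho_0}$ and $U_{\eta_0}$, and no queries to $U_A$.
\end{theorem}

\begin{proof}
The ratio $\|B\|/m$ does not depend on the scale of $\bb\eta_0$, so we may use the original $\bb\eta_0$, whose entries lie in $[\Gamma^{-1},1]$. The absolute values in a row of $P$ sum to at most $(1+2\delta)^d\le\e^{1/(2\Gamma)}\le1+1/\Gamma$. The negative entries of the row therefore have total size at most $1/(2\Gamma)$. From $\bb\eta(T)=\Gamma^{-1}\bb1+P(\bb\eta_0-\Gamma^{-1}\bb1)$ we get $m\ge1/(2\Gamma)$. Hence $\|B\|/m\le2\Gamma$ and $\|\bb\psi_0\|\le2\Gamma\|\bb\rho_0\|$.

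The scheme conserves mass:
\[
\sum_j(\bb\rho(T))_j=\bb\eta_0^\top P\bb\psi_0=\bb\eta(T)^\top\bb\psi_0=\sum_j(\bb\rho_0)_j .
\]
By the Cauchy--Schwarz inequality, $\|\bb\rho(T)\|\ge\|\bb\rho_0\|/\chi$. Since $\|\bb\eta_0\|\le\sqrt N$, we may take $R=2\Gamma\chi\sqrt N$. Finally $\alpha\sqrt N=\sqrt{\tr P^2}\le\vartheta^d$. The first inequality in \eqref{cost} thus allows $K=30\vartheta^d\Gamma^2\chi$ in Step~3 above.
\end{proof}

\begin{remark}\label{rem:scaling}
The bound \eqref{claim} is stated after the substitution $V\mapsto\beta V$, $T\mapsto T/\beta$. Formula \eqref{continuous} depends only on $V/\beta$ and $\beta T$, so this substitution amounts to setting $\beta=1$. It does change the regularized operator: for $V=0$ it turns $\e^{\beta T\Delta}\rho_0$ into $\e^{T\Delta}\rho_0$. For $\beta=1$, Theorem~\ref{thm:bounded} gives the second count in \eqref{claim} with the extra factor $L^{d/2}\vartheta^d$, the norm of $\rho_0$ being evaluated on the grid. This factor is at most $\e$ if $L=1$ and $T\ge\ln(2d)/(8\pi^2)$.
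\end{remark}

\section{A counterexample to the dimension-free bound}\label{sec:lower}

Take $L=\beta=1$. The rescaling of Remark~\ref{rem:scaling} is then the identity, and the mesh condition $L^2\Delta x\le1$ of \cite[Theorem~3.4]{JLY} holds on every grid.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix $T>0$ and $1<b<\vartheta$. There are constants $N_0$ and $C$ such that, for every $d$, there exist a precision $\varepsilon_d\ge\e^{-Cd}$ and two smooth inputs $(V^\pm,\rho_0^\pm)$ with
\[
0\le V^\pm\le2\ln3,\qquad\|\rho_0^\pm\|_{L^2}\le3,
\]
for which the following holds on every grid with $N_x\ge N_0$. The scheme \eqref{discrete} is exact for both inputs. For a suitable choice of the state preparation oracles, any algorithm that prepares an $\varepsilon_d$-approximation of $\ket{\bb\rho(T)}$ on both inputs makes $\Omega(b^d)$ queries to these oracles, however often it queries $U_A$.
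\end{theorem}

For these inputs \eqref{claim} would give $\mathcal O(d)$ state preparations, so it is false. On a fine grid Theorem~\ref{thm:bounded} gives $\mathcal O(d\,\vartheta^d)$, so the base $\vartheta$ is sharp.

\begin{proof}
Unmarked norms of functions are $L^2$ norms.

\textbf{One-dimensional factors.}
Let $h$ be the heat kernel of the unit circle at time $T$, so that $\|h\|=\vartheta$. Its Fej\'er means are even nonnegative trigonometric polynomials converging to $h$. Normalizing one of them, we obtain such a polynomial $w$ with $\|w\|=1$ and $\langle h,w\rangle>b$. Then $v=h*w$ is nonnegative and $v(0)>b$.

The function $c_n(x)=\cos^{2n}(\pi x)$ is a trigonometric polynomial of degree $n$, with nonnegative coefficients of sum $1$. The densities $c_n^2/\|c_n\|^2$ concentrate at $0$, so we can fix $n$ with $\|c_nv\|\ge b\|c_n\|$. Put $\varphi=c_n\sin(2\pi kx)$ with $k>n+\deg w$. By orthogonality of Fourier modes, $\|\varphi\|^2=\|c_n\|^2/2$ and $\|\varphi v\|^2=\|c_nv\|^2/2$. Also $\|h*\varphi\|_\infty\le\e^{-4\pi^2T(k-n)^2}$. For a fixed large $k$, the odd function $\varphi$ thus satisfies
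\[
|\varphi|\le1,\qquad\|\varphi v\|\ge b\|\varphi\|,\qquad\|h*\varphi\|_\infty\le\|\varphi\| .
\]

\textbf{The two inputs.}
Let $f=\prod_{i=1}^d\varphi(x_i)$, $\zeta=1+\prod_{i=1}^dw(x_i)$ and $a=\|f\|=\|\varphi\|^d$. Then
\[
\|Hf\|_\infty\le a\le1,\qquad\int\zeta\ge1,\qquad\|H\zeta\|\le\|\zeta\|\le2,\qquad\|fH\zeta\|\ge b^da .
\]
Define
\[
\eta_0^\pm=\frac{2\pm f}{3},\qquad V^\pm=-2\ln\eta_0^\pm,\qquad
\rho_0^\pm=\frac{(2\pm Hf)\,\zeta}{2\int\zeta}.
\]
In the variable $x_1$, the functions $f$ and $Hf$ are odd, while $\zeta$ and $H\zeta$ are even. So the $\rho_0^\pm$ are probability densities, and the stated bounds hold. Formula \eqref{continuous} gives
\[
\psi_0^\pm=\frac{3\zeta}{2\int\zeta},\qquad\rho^\pm(T)=\frac{(2\pm f)\,H\zeta}{2\int\zeta}.
\]
Every function sampled in \eqref{discrete} is a trigonometric polynomial of degree at most $k+n+\deg w$ in each variable. Take $N_0$ larger than twice this number. Then the scheme is exact, and grid inner products equal $N$ times the $L^2$ inner products.

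\textbf{Angles.}
Each of the pairs $\eta_0^\pm$, $\rho_0^\pm$ and $\rho^\pm(T)$ has the form $E\pm O$, with $E$ even and $O$ odd in $x_1$. The angle between its two members is $2\arctan r$, where $r=\|O\|/\|E\|$. For $\eta_0^\pm$ and $\rho_0^\pm$ we have $r\le a/2$, so the angle is at most $a$. For $\rho^\pm(T)$ we have $b^da/4\le r\le1/2$. The two target states are therefore at trace distance $2r/(1+r^2)\ge b^da/4$.

\textbf{Hybrid argument.}
Choose any oracles for the first input. Obtain those for the second by composing with the plane rotations that carry each state to its partner. Corresponding oracles differ by at most $a$ in norm, as do their inverses and controlled versions, and $U_A$ is the same for both inputs.

Defer all measurements. After $Q$ queries to the state preparation oracles, the two final vectors differ by at most $Qa$. If both runs succeed with probability at least $p$, their outputs given success are within trace distance $2Qa/\sqrt p$. With $\varepsilon_d=a/16=\|\varphi\|^d/16$ we obtain
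\[
\frac{2Qa}{\sqrt p}\ge\frac{b^da}{4}-2\varepsilon_d\ge\frac{b^da}{8},
\]
and hence $Q\ge\sqrt p\,b^d/16$.
\end{proof}

The reflection $x_1\mapsto-x_1$ exchanges the two inputs. They share all the norms and condition numbers used above, so giving these numbers to the algorithm does not help.

\begin{remark}
Two normalizations in \cite{JLY} account for the discrepancy. First, the estimate of $g_{\rm prod}$ in its Lemma~3.2 has $\Delta x^{d/2}$ in place of $\Delta x^{-d/2}$. In fact $g_{\rm prod}\ge\|\bb\eta_0\|/\|\bb\eta_0\|_\infty\ge\sqrt N/\Gamma$. Second, its Theorem~3.1(ii) divides by a vector $\bb b$ using a block-encoding of $\diag(\bb b)$ with normalization $\|\bb b\|$. The cost of the solver is then governed by $\|\bb b\|/\min_j|b_j|\ge\sqrt N$, whereas only $\max_j|b_j|/\min_j|b_j|$ is charged. The second point also affects the derivation of \cite[Theorem~3.3]{JLY}. Theorem~\ref{thm:main} shows that the statement of that theorem is nevertheless correct.
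\end{remark}

\section{Conclusion and outlook}\label{sec:conclusion}

One triangular linear system gives the general complexity theorem of \cite{JLY}, without Hamiltonian simulation or nested subroutines. With state preparation oracles alone, the worst-case cost for bounded potentials at a fixed time is exponential in $d$.

A stronger oracle removes the factor $\vartheta^d$. In the setting of Theorem~\ref{thm:bounded}, suppose that $D_0$ has a block-encoding with normalization $1$, as it does when $V$ can be evaluated coherently. Write $P=\sum_zP_{z0}\tau_z$ in terms of the grid translations $\tau_z$. Then $B=\sum_zP_{z0}D_0\tau_z$ and $D_T=\sum_zP_{z0}\tau_zD_0\tau_z^\dag$ have block-encodings with normalization $\sum_z|P_{z0}|\le2$. The same three steps, with this normalization in place of $\alpha$ and with $R=2\Gamma\chi$, use $\mathcal O(\e^{V^*/\beta}\chi\log(1/\varepsilon))$ queries. This oracle therefore seems the better starting point for high-dimensional applications.

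\appendix
\section{Grids that do not resolve the heat kernel}\label{app}

We construct a matrix $G$ satisfying \eqref{G} for every $u>0$ and $M_x\ge1$. Write $t=|k|/M_x\in[0,1]$, so that $P_1$ has eigenvalues $\e^{-ut^2}$. Put
\[
\gamma=\frac{2u}{1+\e^u}<u,\qquad
\sigma=\frac{\gamma}{u+\gamma}=\frac{2}{3+\e^u}<\frac12,\qquad
c=\e^{(u+\gamma)\sigma^2/4}.
\]
Let $G_1$ be the symmetric circulant matrix with eigenvalues $c\,\e^{-\gamma t(1-t)}$, and let $S_1=G_1P_1$. The rows of $G_1$ sum to $c$. We show that $G_1$ and $S_1$ are nonnegative, that $P_1^2\preceq S_1$, and that $c^2\tr P_1^2\le\tr S_1$. Then $G=G_1^{\otimes d}$ satisfies \eqref{G}.

\paragraph{Nonnegativity.}
On $[0,1]$ we have $t(1-t)=\sum_{j\ge1}(1-\cos2\pi jt)/(\pi j)^2$. Here $\cos2\pi jt$ is the eigenvalue of the average of the translations by $\pm2j$. So $G_1$ is a positive multiple of the exponential of a nonnegative matrix.

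Expanding the eigenvalues $c\,\e^{-(u-\gamma)t^2-\gamma t}$ of $S_1$ in a cosine series gives $S_1=c\sum_{j\in\mathbb Z}s_j\tau_j$, where $\tau_j$ is translation by $j$ and
\[
s_j=\int_0^1\e^{-(u-\gamma)t^2-\gamma t}\cos(\pi jt)\,\d t=I_j(\gamma)-(-1)^j\e^{-u}I_j(2u-\gamma),
\]
\[
I_j(\lambda)=\int_0^\infty\e^{-(u-\gamma)t^2-\lambda t}\cos(\pi jt)\,\d t
=\mathbb E\,\frac{\lambda}{\lambda^2+(\pi j+Z)^2}.
\]
Here $Z$ is a centered Gaussian variable of variance $2(u-\gamma)$. The ratio $I_j(\lambda)/\lambda$ is positive and decreasing in $\lambda$, and $2u-\gamma=\e^u\gamma$. Hence $s_j\ge0$.

\paragraph{The two inequalities.}
The ratio of the eigenvalues of $S_1$ and $P_1^2$ is
\[
\e^{(u+\gamma)(t-\sigma/2)^2}=c^2\,\e^{(u+\gamma)q(t)},\qquad q(t)=t^2-\sigma t-\sigma^2/4 .
\]
The left side is at least $1$, so $P_1^2\preceq S_1$. Let $\langle\cdot\rangle$ denote the average over $-M_x\le k<M_x$. Since $\e^z\ge1+z$, the trace inequality follows from $\langle\e^{-2ut^2}q\rangle\ge0$. With $q_-=\max(-q,0)$ we have $\e^{-2ut^2}q\ge\e^{-2u}q-(1-\e^{-2u})q_-$. It therefore suffices to prove $\langle q\rangle\ge(\e^{2u}-1)\langle q_-\rangle$, which reads
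\begin{equation}\label{need}
\frac13+\frac1{6M_x^2}-\frac\sigma2-\frac{\sigma^2}4\ \ge\ \frac{4(1-\sigma)(1-2\sigma)}{\sigma^2}\,\langle q_-\rangle .
\end{equation}
The modes with $q<0$ are those with $|k|\le n$, where $n$ is the largest integer below $M_x\sigma(1+\sqrt2)/2$. In particular $n<M_x$.

If $n=0$, then $\langle q_-\rangle=\sigma^2/(8M_x)$. The right side of \eqref{need} is at most $1/2-\sigma$ for $M_x=1$, and at most $1/4-\sigma/2$ for $M_x\ge2$. In both cases \eqref{need} holds.

If $n\ge1$, put $y=(2n+1)/(M_x\sigma)$, so that $y<3(1+\sqrt2)/2<11/3$. Summing over $|k|\le n$ gives
\[
\langle q_-\rangle=\frac{\sigma^3}{8}\Big[y+\frac{4n(n+1)}{(2n+1)^2}\,y^2\Big(1-\frac y3\Big)\Big]\le\frac{11}{24}\,\sigma^3 .
\]
Indeed, the bracket is at most $y$ for $y\ge3$, and at most $y+y^2-y^3/3\le(5+4\sqrt2)/3<11/3$ for $y\le3$. With $x=\e^u-1>0$, the left side of \eqref{need} minus the right side is then at least
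\[
\frac{4-28\sigma+63\sigma^2-44\sigma^3}{12}=\frac{\sigma^3}{24}\,(x^3-2x^2-x+4).
\]
The last cubic equals $x(x-1)^2+2(2-x)$, which is positive for $0<x\le2$. It also equals $(x-2)(x^2-1)+2$, which is positive for $x\ge2$. This proves \eqref{need}. \qed

\end{document}
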